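# Covariance Extension over Graphical Models: The Optimal Degree for Every Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** Identification methods for dynamic graphical models match the covariance data only on the edges of the graph. We study the problem of matching all entries of the lags $R_0,\dots,R_n$ by an ARMA model with a prescribed conditional independence graph. For every connected graph on $m$ nodes we determine the worst-case McMillan degree up to a universal constant. It is of order $\tau mn$, where $\tau$ is the value of an explicit linear program on the graph. On $d$-regular graphs the minimal degree is of order $m^2n/d$ for almost all data. Autoregressive models obey a different law: on every connected bipartite graph, however dense, the order required is asymptotically $mn/2$. In link prediction, $\tau$ measures the cost of explaining new data without adding any link.

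## I. Introduction

A stationary Gaussian process with $m$ components defines a network. Two nodes are linked when they are conditionally dependent given the others, that is, when the corresponding entry of the inverse spectral density is not identically zero [2]. Alpago, Zorzi and Ferrante [1] use these models to detect links that appear in a known network. Their Problem 1 asks for a graphical model that is close to a prior and reproduces the covariance lags $R_0,\dots,R_n$. The method they develop matches the lags only on the selected edges and the diagonal. So do covariance selection [3] and its AR and ARMA extensions [4]–[6]. A basic question is therefore left open: how complex must a model be in order to explain all the covariances without a new link?

Without a graph, this is the rational covariance extension problem [7], [8]. An AR model of order $n$, and thus of degree at most $mn$, always solves it [9]. Solutions with a matrix prior or a vector ARMA structure are also known [10], [11], but they do not control the zero pattern of the inverse spectrum. Conditional independence is known to be untestable without restrictions on the model [12], which suggests that the question is a quantitative one. We know of no earlier degree bounds for matching all entries under a prescribed graph.

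We attach to a graph $G$ a number $\tau(G)$, a variant of the fractional domination number, and prove that for every connected $G$

$$\frac{\tau(G)\,mn}{9}\ \le\ \max_R\ \delta_G(R)\ \le\ 124\,\tau(G)\,m(n+1). \tag{1}$$

Here $\delta_G(R)$ is the least degree of a model over $G$ that matches $R$ exactly. The upper bound holds for all positive data, whatever their conditioning, and it extends to updates of an arbitrary rational prior. The lower bound holds on an open set of data. We also bound the order of AR solutions, with the exact asymptotic constant for bipartite graphs and $k$-trees.

Several ingredients come from earlier work. The representation of covariance data by spectral lines is classical; see [13]. The balanced functions of Section IV are frequency-dependent analogues of Connelly's stress matrices [14], and rigidity theory was connected with static graphical models in [15], [16]. Lemma 5 is a nested version of the description of a linear system by selected Markov parameters [17]. The colouring in Lemma 7 follows the chromatic bound on the weak maximum likelihood threshold in [15].

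Section II fixes the notation and Section III states the problem. Sections IV and V prove the two halves of (1). Section VI treats AR models, and Section VII concludes.

## II. Notation and Background

### A. Notation

Throughout, $m\ge2$, $n\ge1$ and $M=m(n+1)$. The graph $G$ is connected and has node set $V=\{1,\dots,m\}$. The set $N[i]$ consists of $i$ and its neighbours, and $\Omega=\{(i,j):j\in N[i]\}$. The smallest and largest node degrees are $d_{\min}$ and $d_{\max}$.

We write $e_i$ for the coordinate vectors and $v_J$ for the subvector indexed by $J$. Functions on the unit circle $\mathbb T$ are written as functions of $z=e^{\mathrm i\theta}$ or of $\theta$. A prime denotes the derivative in $\theta$, and densities are integrated against $d\theta/2\pi$.

Let $\mathcal R$ be the space of sequences $R=(R_0,\dots,R_n)$ of real $m\times m$ matrices with $R_0$ symmetric. Let $\mathcal R^+$ be the open cone on which the block Toeplitz matrix $[R_{j-k}]$, with $R_{-k}=R_k^\top$, is positive definite. For a spectral density or measure $\Phi$ we put $\Gamma(\Phi)=\big(\int e^{\mathrm ik\theta}\Phi\big)_{k=0}^n$.

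### B. Preliminaries on graphical models

Let $\mathcal H$ be the space of real rational $m\times m$ functions that have no poles on $\mathbb T$, are Hermitian on $\mathbb T$, and vanish outside $\Omega$. A *model over $G$* is a density $\Phi=K^{-1}$ with $K\in\mathcal H$ and $K>0$ on $\mathbb T$. It is AR of order at most $p$ if $K$ is a pseudo-polynomial $\sum_{|k|\le p}K_kz^{-k}$.

A real rational function that is bounded and Hermitian on $\mathbb T$ has the form
$$K=K_0+Z(z)+Z(z^{-1})^\top,\qquad Z(z)=\sum_{k\ge1}Z_kz^{-k}.$$
We write $\deg K$ for the McMillan degree of $Z$, which is the rank of the Hankel matrix $[Z_{k+l+1}]_{k,l\ge0}$. It is half the McMillan degree of $K$ itself. Hence it is subadditive and $\deg\Phi=\deg\Phi^{-1}$. This number is the state dimension of a minimal realization of the process.

### C. Preliminaries on line spectra

A *line spectrum with $L$ lines* is a measure
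$$\mu=\sum_{a=1}^L\big(v_av_a^*\,\delta_{\theta_a}+\bar v_av_a^\top\,\delta_{-\theta_a}\big),$$
with $v_a\in\mathbb C^m$ and distinct $\theta_a\in(0,\pi)$. Its *pairs* are the $2L$ pairs $(z_a,v_a)$ and $(\bar z_a,\bar v_a)$, where $z_a=e^{\mathrm i\theta_a}$. We use five standard facts.

**(F1)** Every $R\in\mathcal R^+$ has the form $R_k=HU^kH^\top$, with $U\in O(M)$ and $H\in\mathbb R^{m\times M}$. Indeed, write $R_{j-k}=H_jH_k^\top$ and extend the row isometry $H_k\mapsto H_{k+1}$, $k<n$. Diagonalizing $U$ and perturbing the frequencies shows that $R$ is a limit of sequences $\Gamma(\mu)$, where $\mu$ has $M$ lines.

**(F2)** Suppose $\int\Pi\,d\mu\,\Pi^*=0$ for a monic matrix polynomial $\Pi$ of degree $p$. This identity involves only the lags $0,\dots,p$. It implies $\Pi\,d\mu=0$, which determines all further lags. By weak compactness, spectral measures whose lags $0,\dots,p$ converge to those of $\mu$ converge weakly to $\mu$.

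**(F3)** Let $t_1,\dots,t_N\in\mathbb C$ be distinct, $J\subseteq V$, and $q|J|\ge N$. For generic $x_a\in\mathbb C^m$, the map $f\mapsto(f(t_a)x_{a,J})_a$ sends the complex row polynomials of degree less than $q$ onto $\mathbb C^N$. This holds when the $x_a$ are coordinate vectors of $J$, each used at most $q$ times, so some minor is a nonzero polynomial.

Such a polynomial cannot vanish identically on a real form of its domain. The statement therefore also holds for generic conjugate pairs. Likewise, if $U\in O(N)$ has simple eigenvalues and the real matrix $H$ has generic rows $h_i$, then $\{h_iU^k:i\in J,\ 0\le k<q\}$ spans $\mathbb R^N$. Such $U$ are dense in $O(N)$. In these situations, (F2) applies with $p=q$ to the components in $J$.

**(F4)** Let $f$ be continuous on the closed ball of radius $\varrho$ about $R$, with $|f(X)-X|\le\varrho$. Then $f$ takes the value $R$, by Brouwer's theorem applied to $X\mapsto R+X-f(X)$.

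**(F5)** Images of semialgebraic sets under semialgebraic maps are semialgebraic and have no larger dimension. A semialgebraic subset of a semialgebraic manifold that has empty interior is nowhere dense and has measure zero [18, Ch. 2].

## III. Covariance Extension over a Graph

**Example 1.** Let $\epsilon_1,\epsilon_2,\epsilon_3$ be independent normalized white noises. Set $y_2=\epsilon_2$ and $y_i(t)=y_2(t-n-1)+\epsilon_i(t)$ for $i=1,3$. The graph of $y$ is the path $1-2-3$. Its lags $0,\dots,n$, however, are those of a white noise whose only link is $(1,3)$. Memory along existing edges has replaced a link.

**Problem 1.** Given $R\in\mathcal R^+$, find a model $\Phi$ over $G$ with $\Gamma(\Phi)=R$ and with the least possible degree $\delta_G(R)$.

Assuming that $G$ is connected loses nothing. Distinct components must be uncorrelated, and they can then be treated separately.

Define a symmetric matrix $S$ by $(Ss)_i=\sum_{j\in N[i]}(s_i+s_j)$, and put

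$$\tau=\tau(G)=\min\{\mathbf 1^\top s:\ s\ge0,\ Ss\ge\mathbf 1\}=\max\{\mathbf 1^\top x:\ x\ge0,\ Sx\le\mathbf 1\}. \tag{2}$$

The two values agree by linear programming duality. One may think of $s_i$ as the number of poles assigned to node $i$, in units of $mn$. These poles are available on every edge at $i$, and every node needs a fixed total supply on its edges.

**Remark 1.** Constant vectors in (2) give
$$\frac12\le\frac m{2d_{\max}+2}\le\tau\le\frac m{2d_{\min}+2}.$$
Thus $\tau=m/(2d+2)$ on $d$-regular graphs. The indicator of a dominating set is feasible for the minimum, so $\tau\le1$ for a star.

## IV. Existence of a Solution of Low Degree

The proof has three stages. We first represent the data by a line spectrum in general position. We then build a positive semidefinite function in $\mathcal H$, of low degree, that is singular exactly along the lines. Finally we perturb this function so that its inverse approximates the line spectrum, and we remove the error by (F4).

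### A. Distributing the poles

Fix a minimizer $s$ in (2), and write $s(D)=\sum_{i\in D}s_i$. Let $B\subseteq V$. A pair $(j,J)$ with $J\subseteq N[j]\setminus\{j\}$ is *admissible* if
$$J\cap B\ne\emptyset\qquad\text{or}\qquad\sum_{i\in J}(s_i+s_j)\ge\tfrac12 .$$
The *generated* subsets of $V$ are those obtained from the following rules.

- **(a)** $\{r\}$ is generated for every $r\in B$.
- **(b)** If $D$ is generated, $j\notin D$, and $(j,N[j]\cap D)$ is admissible, then $D\cup\{j\}$ is generated.
- **(c)** The union of two intersecting generated sets is generated.

**Lemma 1.** There is a set $B$ with $|B|\le8\tau$ for which $V$ is generated.

*Proof.* If $u\in B$, then $N[u]$ is generated. We maintain disjoint generated sets, called clusters, with union $W$. Start with $B=W=\emptyset$ and repeatedly perform the first applicable step.

1. If some $N[u]$ meets two clusters, add $u$ to $B$ and merge $N[u]$ with all the clusters it meets.
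2. If some $u\notin W$ satisfies $\sum_{i\in N[u]\cap W}(s_u+s_i)\ge\frac12$, add $u$ to the unique cluster that $N[u]$ meets.
3. If $W\ne V$, choose $u\notin W$ with the least $s_u$ and add it to $B$. Make $N[u]$ a cluster, merged with the cluster it meets, if any.

In step 3, feasibility of $s$ and the failure of step 2 give
$$\tfrac12<\sum_{i\in N[u]\setminus W}(s_u+s_i)\le2\,s(N[u]\setminus W).$$
So $s(W)$ increases by more than $1/4$, and step 3 occurs at most $4\tau$ times. Only this step can increase the number of clusters, and by at most one. Step 1 decreases that number, so it also occurs at most $4\tau$ times. The procedure ends with $W=V$, and connectedness leaves a single cluster. ∎

Fix this $B$. Give node $i$ a set $\Lambda_i\subset(-1,1)$ of
$$p_i=\lceil28Ms_i\rceil+4M\,\mathbf 1_{i\in B}$$
distinct poles, to be chosen below. Let $\mathcal F_i$ be the real span of the functions $(z-\lambda)^{-1}$, $\lambda\in\Lambda_i$. Let $\mathcal Q\subset\mathcal H$ be the real span of the matrices $e_ie_i^\top$ and of the functions
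$$f\,e_ie_j^\top+\bar f\,e_je_i^\top,\qquad(i,j)\in\Omega,\quad f\in\mathcal F_i+\mathcal F_j .$$
A pole assigned to $i$ contributes a residue supported on row $i$ and column $i$, which has rank at most two. Since $m\le2\tau M$,

$$\deg Q\le2\sum_ip_i\le2(28\tau M+m+32\tau M)\le124\,\tau M\qquad(Q\in\mathcal Q). \tag{3}$$

### B. A line spectrum in general position

**Lemma 2.** Every $R\in\mathcal R^+$ equals $\Gamma(\mu)$ for a line spectrum with $2M$ lines such that:

1. no entry of any $v_a$ is zero;
2. $\Gamma$ is a submersion at $\mu$, as a function of the vectors $v_a$;
3. for every nonempty $J\subseteq V$, the values $f(z)v_J$ can be prescribed arbitrarily at the $4M$ pairs $(z,v)$, using a complex row polynomial $f$ of degree less than $\lfloor7M/|J|\rfloor$.

*Proof.* Fix distinct $\varphi_0,\dots,\varphi_n\in(0,\pi)$. Choose a basis $w_1,\dots,w_m$ of $\mathbb C^m$ with nonzero entries such that the map in (F3) is onto for $t_l=l$, $x_l=w_l$, every nonempty $J$, and $q=\lceil m/|J|\rceil$. Let $\nu_\eta$ have the $M$ lines
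$$(\varphi_b+\eta l,\ w_{b,l}),\qquad0\le b\le n,\quad1\le l\le m.$$
Each $(w_{b,l})_l$ ranges over a compact neighbourhood of $(w_l)_l$ on which the stated properties persist. Let $R^\circ$ be the value of $\Gamma(\nu_0)$ at $w_{b,l}=w_l$. Scale the $w_l$ so that $R-R^\circ\in\mathcal R^+$.

At $\eta=0$, the map $(w_{b,l})\mapsto\Gamma(\nu_0)$ is a submersion. It is the composition of the submersions $\Sigma_b=\sum_lw_{b,l}w_{b,l}^*$ with the linear map
$$(\Sigma_b)_b\mapsto\Big(2\sum_b\big(\cos k\varphi_b\operatorname{Re}\Sigma_b-\sin k\varphi_b\operatorname{Im}\Sigma_b\big)\Big)_k,$$
and this map is onto $\mathcal R$ by trigonometric interpolation. By the implicit function theorem there is a neighbourhood $\mathcal U$ of $R^\circ$ such that, for all small $\eta$, every point of $\mathcal U$ is attained by $\Gamma(\nu_\eta)$ at a submersion point.

By (F1), choose a line spectrum $\nu$ with $M$ lines and $R-\Gamma(\nu)\in\mathcal U$. Take its vectors generic and its frequencies different from the $\varphi_b$. For every small $\eta>0$ we obtain $\mu=\nu+\nu_\eta$ with $\Gamma(\mu)=R$ and with properties 1 and 2.

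For property 3 we use Newton's interpolation scheme. Fix $J$ and $q=\lceil m/|J|\rceil$. The pairs of $\nu_\eta$ form $2(n+1)$ groups of size $m$. Enumerate their centres $e^{\pm\mathrm i\varphi_b}$ as $\zeta_1,\zeta_2,\dots$. We construct $|J|\times|J|$ polynomials $\Pi_h$ of degree $hq$, starting from $\Pi_0=I$, such that $\Pi_h(z)v_J=0$ on the first $h$ groups and
$$\Pi_h\to\prod_{k\le h}(z-\zeta_k)^q\,I\qquad(\eta\to0).$$

On group $h$, the variable $t=(z-\zeta_h)/(\pm\mathrm i\eta\zeta_h)$ takes values tending to $1,\dots,m$. Moreover, $\Pi_{h-1}$ tends there to a nonzero multiple of $I$. Hence the map that sends a row polynomial $f(t)$ of degree less than $q$ to the values of $f\,\Pi_{h-1}v_J$ on this group has a right inverse that stays bounded as $\eta\to0$.

In particular, $(t^qI-C(t))\Pi_{h-1}$ annihilates the group for some matrix polynomial $C$ of degree less than $q$ with bounded coefficients. Multiplying by $(\pm\mathrm i\eta\zeta_h)^q$ gives $\Pi_h$.

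Thus $f\,\Pi_{h-1}$ can take arbitrary values on group $h$ while vanishing on the earlier groups. For small $\eta$, (F3) shows that $f\,\Pi_{2n+2}$, with $\deg f<\lceil2M/|J|\rceil$, can take arbitrary values on the pairs of $\nu$. The interpolation problem is block triangular, and so it is solvable with degree less than
$$2(n+1)q+\lceil2M/|J|\rceil\le7M/|J|.\qquad∎$$

**Lemma 3.** One can choose the poles, a closed ball $\mathcal B\subset\mathcal R$ centred at $R$, and line spectra $\mu_X$ with $2M$ fixed frequencies, so that the following hold for all $X\in\mathcal B$. We have $\Gamma(\mu_X)=X$. The vectors $v_a$ depend continuously on $X$ and have nonzero entries. For every admissible $(j,J)$, the real linear map

$$(f_i)_{i\in J}\mapsto\Big(\sum_{i\in J}f_i(z_a)v_{a,i}\Big)_a\in\mathbb C^{2M},\qquad f_i\in\mathcal F_i+\mathcal F_j, \tag{4}$$

is onto.

*Proof.* By property 2 of Lemma 2 and the openness of the conditions, it suffices to treat $X=R$. The map (4) is onto if and only if its complexification, which evaluates at all $4M$ pairs, is onto.

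Suppose first that $|J|s_j\ge1/4$. Then $p_j\ge7M/|J|$. The space $\mathcal F_j$ consists of all polynomials of degree less than $p_j$ divided by a fixed denominator, so property 3 applies.

Otherwise $J$ meets $B$ or $s(J)\ge1/4$. In both cases $\sum_{i\in J}p_i\ge4M$. For each $i$, the vectors $\big(v_i/(z-\lambda)\big)_{(z,v)}$, $\lambda\in(-1,1)$, span $\mathbb C^{4M}$, because Cauchy matrices are invertible and the entries $v_i$ are nonzero. Choosing the poles one at a time, we therefore obtain $4M$ independent vectors. So some minor is a nonzero rational function of the poles. A generic choice of poles serves all admissible pairs at once. ∎

### C. Balanced functions

In the rest of this section all objects depend continuously on $X\in\mathcal B$. This is ensured by taking least-norm solutions of surjective linear systems. By compactness, the constants $c,C>0$ can be taken independent of $X$ and of $\theta\in[0,\pi]$.

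Put $\rho(\theta)=\prod_a(\cos\theta-\cos\theta_a)$. By interpolating continuous logarithms of the $v_{a,i}$, choose a smooth $g:[0,\pi]\to\mathbb C^m$ with $g(\theta_a)=v_a$ and with no vanishing entry. For $D\subseteq V$ and $\xi\in\mathbb C^m$ define
$$E_D(\xi)=\rho^2\sum_{i\in D}\Big|\frac{\xi_i}{g_i}\Big|^2+\sum_{i,j\in D}\Big|\frac{\xi_i}{g_i}-\frac{\xi_j}{g_j}\Big|^2 .$$

Call $K\in\mathcal H$ *balanced* if $K(\theta_a)v_a=0$ and $v_a^*K'(\theta_a)v_a=0$ for all $a$. Then $|Kg|\le C|\rho|$ and $|g^*Kg|\le C\rho^2$. For $r\in D$ we can write $\xi_D=(\xi_r/g_r)g_D+u$ with $|u|^2\le CE_D(\xi)$. Hence a balanced $K$ supported on $D\times D$ satisfies

$$|K\xi|\le C\sqrt{E_D(\xi)},\qquad|\xi^*K\xi|\le CE_D(\xi). \tag{5}$$

Let $\mathcal Q_D$ consist of the elements of $\mathcal Q$ supported on $D\times D$.

**Lemma 4.** Every generated set $D$ has the following two properties.

- **(P1)** Given vectors $f_a$ supported on $D$ with $v_a^*f_a\in\mathbb R$, and real numbers $\gamma_a$, some $K\in\mathcal Q_D$ satisfies $K(\theta_a)v_a=f_a$ and $v_a^*K'(\theta_a)v_a=\gamma_a$ for all $a$.
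- **(P2)** Some balanced $K_D\in\mathcal Q_D$ satisfies $\xi^*K_D\xi\ge cE_D(\xi)$ for all $\xi$.

*Proof.* We check that each rule produces sets with both properties.

*Rule (a).* By counting dimensions, $\mathcal Q_{\{r\}}$ consists of all the functions
$$\frac{h(\cos\theta)}{\prod_{\lambda\in\Lambda_r}|z-\lambda|^2}\,e_re_r^\top,$$
where $h$ is a real polynomial of degree at most $p_r$. Since $p_r\ge4M$, Hermite interpolation at the $2M$ frequencies gives (P1). The numerator $\rho^2$ gives (P2).

*Rule (b).* Put $J=N[j]\cap D$. By (4), there is $K_1\in\mathcal Q$, supported on the positions $(j,i)$ and $(i,j)$ with $i\in J$, such that $(K_1(\theta_a)v_a)_j=f_{a,j}$. The residual $f_a-K_1(\theta_a)v_a$ is supported on $D$. Its product with $v_a^*$ is real because $K_1$ is Hermitian. Applying (P1) for $D$ to this residual and to $\gamma_a-v_a^*K_1'(\theta_a)v_a$ gives (P1) for $D\cup\{j\}$. The solution obtained has zero $(j,j)$ entry.

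Take this solution for $f_a=-v_{a,j}e_j$ and $\gamma_a=0$, and add $e_je_j^\top$. The result is a balanced $K\in\mathcal Q_{D\cup\{j\}}$ with $K_{jj}=1$. Fix $r\in D$ and write $\xi=\tilde\xi+we_j$, where $w=\xi_j-g_j\xi_r/g_r$. Then
$$E_{D\cup\{j\}}(\tilde\xi)\le CE_D(\xi),\qquad E_{D\cup\{j\}}(\xi)\le C\big(E_D(\xi)+|w|^2\big).$$
By (5),
$$\xi^*K\xi\ge|w|^2-C|w|\sqrt{E_D(\xi)}-CE_D(\xi)\ge\tfrac12|w|^2-C_1E_D(\xi).$$
So $K+tK_D$ satisfies (P2) for large $t$.

*Rule (c).* Let $o\in D_1\cap D_2$. Then $E_{D_1\cup D_2}\le C(E_{D_1}+E_{D_2})$, so $K_{D_1}+K_{D_2}$ satisfies (P2). For (P1), let $\tilde f_a$ agree with $f_a$ on $D_1\setminus D_2$. Choose its $o$-th entry so that $v_a^*\tilde f_a=0$, and set its other entries to zero. Apply (P1) to $(\tilde f_a,0)$ on $D_1$ and to $(f_a-\tilde f_a,\gamma_a)$ on $D_2$, and add the two solutions. ∎

These lemmas lead to the first main result. The choice $P=0$ gives the upper bound in (1). The choice $P=\Psi^{-1}$ covers a prior $\Psi$ over $G$.

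**Theorem 1.** For every $R\in\mathcal R^+$ and every $P\in\mathcal H$ there is $Q\in\mathcal H$ such that
$$P+Q>0\ \text{on }\mathbb T,\qquad\Gamma\big((P+Q)^{-1}\big)=R,\qquad\deg Q\le124\,\tau\,m(n+1).$$
The first two conditions can also be met by a pseudo-polynomial $Q\in\mathcal H$ of order at most $4m(n+1)$.

*Proof.* By Lemmas 1 and 4, $V$ satisfies (P1) and (P2). Choose $K_1\in\mathcal Q$ such that $P+K_1$ is balanced, and set
$$A_\varepsilon=K_V+\varepsilon(P+K_1).$$
This function is balanced. By (5), $\xi^*A_\varepsilon\xi\ge cE_V(\xi)$ for all small $\varepsilon\ge0$.

Fix $r\in B$. If $\xi_r=0$, then $E_V(\xi)\ge c|\xi|^2$. So deleting row and column $r$ from $A_\varepsilon$ leaves a uniformly positive definite matrix. Let $\sigma_\varepsilon(\theta)$ be the minimum of $\xi^*A_\varepsilon\xi$ subject to $\xi_r=1$, and let $w_\varepsilon(\theta)$ be the minimizer. Both are smooth in $(\theta,\varepsilon)$, and
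$$w_\varepsilon(\theta_a)=v_a/v_{a,r},\qquad\sigma_\varepsilon(\theta_a)=0,\qquad\sigma_\varepsilon\ge c\rho^2 .$$
In particular, $c_a=\sigma_0''(\theta_a)/2$ is positive.

Choose $k\,e_re_r^\top\in\mathcal Q$ with $k(\theta_a)=1/(4c_a|v_{a,r}|^4)$. For small $\varepsilon>0$ we have $\sigma_\varepsilon+\varepsilon^2k>0$ everywhere. Therefore
$$\Phi_\varepsilon^{-1}:=\varepsilon^{-1}A_\varepsilon+\varepsilon k\,e_re_r^\top\ \in\ P+\mathcal Q$$
is positive definite on $[0,\pi]$, and by conjugation on all of $\mathbb T$. Block inversion gives
$$\Phi_\varepsilon=\frac{\varepsilon\,w_\varepsilon w_\varepsilon^*}{\sigma_\varepsilon+\varepsilon^2k}+O(\varepsilon).$$

Outside fixed small neighbourhoods of the $\theta_a$, this is $O(\varepsilon)$. Near $\theta_a$, substitute $\theta=\theta_a+\varepsilon h$ in the first term. The integrand is dominated by $C/(1+h^2)$, so the mass concentrating at $\theta_a$ tends to
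$$\frac{v_av_a^*}{|v_{a,r}|^2}\cdot\frac1{2\pi}\int_{\mathbb R}\frac{dh}{c_ah^2+k(\theta_a)}=v_av_a^* .$$
Hence $\Gamma(\Phi_\varepsilon)\to\Gamma(\mu_X)=X$ uniformly on $\mathcal B$. For small $\varepsilon$, (F4) provides an $X$ with $\Gamma(\Phi_\varepsilon)=R$. The degree bound is (3).

For the last assertion, take $B=V$ and $\mathcal F_i=\operatorname{span}\{z^{-1},\dots,z^{-4M}\}$. Then (4) is onto by Lagrange interpolation, and rule (a) is handled as in Lemma 4 with denominator 1. The rest of the argument is unchanged. ∎

**Remark 2.** A model over $G$ may leave some edges unused. To use all of them, take for $P$ the adjacency matrix times $2\operatorname{Re}(z-\lambda)^{-1}$, with $\lambda\in(-1,1)$ outside every $\Lambda_i$. No $Q\in\mathcal Q$ can cancel this pole, and the degree increases by at most $m$.

## V. Optimality of the Degree

Counting all parameters at once detects only $d_{\max}$. To obtain $\tau$, we count the parameters in nested sets of rows of $\Phi^{-1}$ and combine the resulting inequalities with a dual solution of (2). Fix a maximizer $x$ in (2), and number the nodes so that $x_1\ge\dots\ge x_m$.

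For $K\in\mathcal H$, the Hankel matrix of $Z$ has the entry $(Z_{k+l+1})_{ij}$ in row $(i,k)$ and column $(j,l)$. Let $\mathcal V_t$ be the span of the rows with $i\le t$, and put $\alpha_t=\dim\mathcal V_t-\dim\mathcal V_{t-1}$. Define $\beta_t$ in the same way from the columns. Then $\sum_t\alpha_t=\sum_t\beta_t=\deg K$.

**Lemma 5.** Given $\alpha$ and $\beta$, the first $t$ rows of $Z$ are determined by the numbers

$$(Z_k)_{ij},\qquad i\le t,\quad j\in N[i],\quad1\le k\le\alpha_i+\beta_j. \tag{6}$$

The first $t$ rows of $K$ are determined by $\sum_{i\le t}(Su)_i$ real Fourier coefficients, where $u=\alpha+\beta+\frac12\mathbf 1$.

*Proof.* Row $(i,k+1)$ is a shift of row $(i,k)$. So $\mathcal V_i$ is shift invariant, and $\mathcal V_i/\mathcal V_{i-1}$ is cyclic. It follows that the rows $(i,k)$ with $i\le t$ and $k<\alpha_i$ form a basis of $\mathcal V_t$. Similarly, the columns $(j,l)$ with $l<\beta_j$ span all the columns.

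A linear relation between rows therefore holds as soon as it holds on these columns. Since $Z$ vanishes outside $\Omega$, the numbers (6) determine the expansion of each row $(i,\alpha_i)$, $i\le t$, in the basis of $\mathcal V_t$. Shifting these expansions gives recursions that compute every $(Z_k)_{ij}$, $i\le t$, from those with $k\le\alpha_i$. This proves the first assertion.

For $Z^\top$, the roles of $\alpha$ and $\beta$ are exchanged. Including $K_0$, position $(i,j)$ contributes $(\alpha_i+\beta_j)+(\beta_i+\alpha_j)+1=u_i+u_j$ numbers. ∎

Put $L=\lfloor mn/2\rfloor$. A *configuration* is a tuple $(z_a,v_a)_{a\le L}$, with $z_a$ on the open upper half of $\mathbb T$, $v_a\in\mathbb C^m$ and $v_{a,m}=1$.

**Lemma 6.** Suppose that $\{R:\delta_G(R)\le\delta\}$ is dense in $\mathcal R^+$. Then $\delta\ge2L$. Moreover, for a dense set of configurations there is $K\in\mathcal H$ with $K>0$, $\deg K\le\delta$ and

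$$(K(z_a)v_a)_i=0\qquad(i<m,\ a\le L). \tag{7}$$

*Proof.* Let $\mu$ be the line spectrum of a generic configuration. The sequence $\Gamma(\mu)$ lies in the closure of $\mathcal R^+$. So there are models $\Phi_k$ over $G$, of degree at most $\delta$, with $\Gamma(\Phi_k)\to\Gamma(\mu)$. Since $2L\le mn$, (F3) and (F2) show that $\Phi_k\to\mu$ weakly. The Hankel matrix of $\mu$ has rank $2L$, and rank is lower semicontinuous. Hence $\delta\ge2L$.

Put $\phi_k=(\Phi_k)_{mm}$ and $w_k=\Phi_ke_m/\phi_k$. Then $\Phi_k\ge\phi_kw_kw_k^*$. Let $I_a$ be a small interval about $\theta_a$, and put $Y=I-v_ae_m^\top$. Since $Yv_a=0$ and $Yw_k=w_k-v_a$,
$$\int_{I_a}|w_k-v_a|^2\phi_k\le\int_{I_a}\operatorname{tr}(Y\Phi_kY^*)\to0,\qquad\int_{I_a}\phi_k\to1 .$$
For large $k$, every $I_a$ therefore contains a point at which $w_k$ is close to $v_a$. These points and values form a configuration close to the given one. It satisfies (7) with $K=\Phi_k^{-1}$, because $Kw_k$ is a multiple of $e_m$. ∎

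We can now complete the proof of (1).

**Theorem 2.** On a nonempty open subset of $\mathcal R^+$ we have $\delta_G(R)\ge\tau mn/9$. For almost every $R\in\mathcal R^+$ we have $\delta_G(R)\ge m^2n/(2d_{\max}+2)$.

*Proof.* For the first assertion, it suffices to show that the hypothesis of Lemma 6 forces $\delta\ge\tau mn/9$.

Parametrize the functions $K$ of degree at most $\delta$ by $K_0$ and a stable state-space realization of $Z$. Support, positivity, the values of $\alpha$ and $\beta$, and (7) are all semialgebraic conditions. Only finitely many pairs $(\alpha,\beta)$ occur. By Lemma 6 and (F5), there is one pair for which (7) is solvable on an open set of configurations.

Let $t<m$ and $A=\{1,\dots,t\}$. Equation (7) gives
$$v_{a,A}=-K_{AA}(z_a)^{-1}K_{AA^c}(z_a)\,v_{a,A^c}.$$
Fix the $z_a$ and the $v_{a,A^c}$ at a point of the open set. The left-hand sides then fill an open subset of $\mathbb C^{Lt}$. By Lemma 5, the right-hand sides are a semialgebraic function of $\sum_{i\le t}(Su)_i$ real numbers. Hence, by (F5),

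$$2Lt\le\sum_{i\le t}(Su)_i\qquad(1\le t<m). \tag{8}$$

Put $\tilde x=(x_1,\dots,x_{m-1},0)^\top$. Then $S\tilde x\le\mathbf 1$ and $\mathbf 1^\top\tilde x\ge\tau/2$. Multiply (8) by $\tilde x_t-\tilde x_{t+1}\ge0$ and sum over $t$. As $S$ is symmetric,
$$L\tau\le2L\,\mathbf 1^\top\tilde x\le\tilde x^\top Su\le\mathbf 1^\top u\le2\delta+\frac m2\le3\delta .$$
The last step uses $\delta\ge2L\ge m/2$. Since $L\ge mn/3$, we obtain $\delta\ge\tau mn/9$.

For the second assertion, use (6) with $t=m$. For each $(\alpha,\beta)$, a model of degree at most $\delta$ is determined by at most $2(d_{\max}+1)\delta+m(m+1)/2$ numbers. Its lags depend semialgebraically on them: take a stable state-space realization of the lags of $\Phi$ and impose $\Phi K=I$. Since $\dim\mathcal R=m^2n+m(m+1)/2$, these lags form a null set whenever $2(d_{\max}+1)\delta<m^2n$. ∎

In particular, on every connected $d$-regular graph and for almost all data,
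$$\frac{m^2n}{2(d+1)}\le\delta_G(R)\le\frac{62\,m^2(n+1)}{d+1}.$$

**Remark 3 (link prediction).** Let $\Psi$ be a prior over the current network $G$. If all new links are allowed, any $R\in\mathcal R^+$ is matched by $(\Psi^{-1}+Q)^{-1}$ with $Q$ a pseudo-polynomial of order $n$, and so with $\deg Q\le mn$ [1], [10]. If no new link is allowed, Theorem 1 matches it with $\deg Q\le124\,\tau m(n+1)$. On an open set of data, Theorem 2 forces $\deg Q\ge\tau mn/9-\deg\Psi$.

For a fixed prior and large $n$, forbidding new links therefore multiplies the worst-case degree of the update by a factor of order $\tau$. This factor is of order $m$ for networks of bounded degree. For a star it is bounded, so the order of magnitude of the degree gives no evidence of a missing link.

## VI. Autoregressive Solutions

The model classes of [4]–[6] have the form $\psi Q^{-1}$. Here $\psi$ is a scalar density, and $Q\in\mathcal H$ is a pseudo-polynomial with a common bound on the order of its entries. We show that this bound is constrained by the chromatic number $\chi$ of $G$, however many edges there are.

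**Lemma 7.** Let $p<\lfloor mn/\chi\rfloor$. There is a nonempty open subset of $\mathcal R^+$ on which no data are matched by a density $\psi Q^{-1}$, with $\psi$ any scalar density and $Q\in\mathcal H$ a positive definite pseudo-polynomial of order at most $p$.

*Proof.* Colour $G$ properly with $\chi$ colours. Let $U\in O(mn)$ be the direct sum of $\chi$ cyclic shifts of length $p+1$ and an identity block. Let row $i$ of $H$ be the first coordinate vector of the block with the colour of $i$.

Form the Hermitian pseudo-polynomial $T$ whose lags $0,\dots,p$ agree with $HU^kH^\top$ on $\Omega$ and vanish elsewhere. For this $(U,H)$ we have $T=I$. By (F3), we can perturb $(U,H)$, keeping $T>0$, so that $U$ has simple eigenvalues and the rows of $H,HU,\dots,HU^{n-1}$ span $\mathbb R^{mn}$. Let $\mu$ be the measure with lags $HU^kH^\top$. It is atomic, and its atoms have rank one.

If the lemma were false, there would be densities $\Phi_k=\psi_kQ_k^{-1}$ of the stated form with $\Gamma(\Phi_k)\to\Gamma(\mu)$. By (F2), $\Phi_k\to\mu$ weakly. Normalize $\int\operatorname{tr}Q_k=1$ and pass to a subsequence with $Q_k\to Q$ uniformly. Then $Q\ge0$ and $Q\ne0$.

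The measure $Q\,d\mu$ is the weak limit of $\psi_kI$, so it is a scalar measure times $I$. Its atoms have rank at most one and $m\ge2$, so it vanishes. This gives the contradiction
$$0=\int\operatorname{tr}(Q\,d\mu)=\int\operatorname{tr}(QT)>0.\qquad∎$$

Let $\omega$ be the largest integer such that $V$ is covered by a sequence of cliques of size $\omega$, each after the first meeting an earlier one. The edges of a spanning tree show that $\omega\ge2$.

**Lemma 8.** Almost every $R\in\mathcal R^+$ is matched by an AR model over $G$ of order at most $\lceil M/\omega\rceil+1$.

*Proof.* Put $p=\lceil M/\omega\rceil$. Call $(U,H)\in O(M)\times\mathbb R^{m\times M}$ good if every row $h_i$ is cyclic for $U$ and, for each clique $W$ of the cover, $\{h_iU^k:i\in W,\ 0\le k<p\}$ spans $\mathbb R^M$. By (F3), the good pairs form an open dense set.

Consider the map $(U,H)\mapsto(HU^kH^\top)_{k\le n}$. By (F1) and Sard's theorem, the images of its good submersion points are dense in $\mathcal R^+$. They form a semialgebraic set, which therefore has full measure. Let $R$ be such an image. Choose a continuous section $X\mapsto(U,H)$ of good pairs on a small ball about $R$.

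Let $y(t)=HU^t\xi$, with $\xi$ a standard Gaussian vector. We approximate the spectral measure of $y$ one clique at a time. On the first clique, take the lags $0,\dots,p$ of $y$ and add $\varepsilon I$ at lag zero. Use the AR model of order $p$ that matches them [9]. By (F2), it converges weakly to the required measure as $\varepsilon\to0$.

Let the next clique consist of a nonempty set $A$ of new nodes and a nonempty set $J$ of old ones. A *relation* is a real row polynomial $f$ with $f(z)y_{A\cup J}=0$, where $z$ acts as the forward shift. There is a monic matrix of relations of degree $p$. By division, the relations of degree at most $p$ generate all the others.

By cyclicity, each $y_i$ with $i\in A$ is a polynomial filter of an old component. Hence, at every $z\in\mathbb T$, the values $f_A(z)$ of the relations of degree at most $p$ span $\mathbb C^A$ over $\mathbb C$. The values of the relations of degree at most $p+1$ therefore fill $\mathbb C^A$ when $z\ne\pm1$, and $\mathbb R^A$ when $z=\pm1$.

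Singular complex matrices have real codimension two, while $\mathbb T$ has dimension one. So a generic choice of $|A|$ such relations,
$$F_1(z)y_A=F_2(z)y_J,$$
has $\det F_1\ne0$ on $\mathbb T$. The relations of degree at most $p+1$ form the kernel of a surjective linear map. After shrinking the ball, we may thus take $F_1$ and $F_2$ continuous in $X$.

Extend the approximating process by $y_A=F_1^{-1}(F_2y_J+\varepsilon e)$, where $e$ is an independent normalized white noise and the filters may be two-sided. This adds
$$\varepsilon^{-2}[F_1,\,-F_2]^*[F_1,\,-F_2]$$
to the inverse spectrum. The added term has order at most $p+1$ and is supported on the clique. Weak convergence is preserved because $F_1^{-1}$ is continuous on $\mathbb T$.

The final AR model depends continuously on $X$. Its lags $0,\dots,n$ tend to $X_0$ whenever $(\varepsilon,X)\to(0,X_0)$, so the convergence is uniform on the ball. Now apply (F4). ∎

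Together, the two lemmas give the following result.

**Theorem 3.** Let $p^*$ be the least integer such that almost every $R\in\mathcal R^+$ is matched by an AR model over $G$ of order at most $p^*$. Then
$$\Big\lfloor\frac{mn}\chi\Big\rfloor\le p^*\le\Big\lceil\frac{m(n+1)}\omega\Big\rceil+1 .$$
The lower bound persists if an arbitrary scalar MA part is allowed. As $n\to\infty$, we have $p^*\sim mn/2$ on every connected bipartite graph. On every $k$-tree, where $\omega=\chi=k+1$, we have $p^*\sim mn/(k+1)$.

On a $d$-regular bipartite graph, the standard model classes thus need of order $d\,m^2n$ coefficients. The space $\mathcal Q$ of Section IV has dimension $O(m^2n)$ there, which is the order of the number of data.

## VII. Conclusions

For every connected graph, we have determined up to a universal constant the worst-case McMillan degree needed to match all entries of a finite covariance sequence. The answer is given by a linear program. Its primal solution distributes the poles of the model, and its dual solution certifies the lower bound. For AR models, the order is bounded in terms of colourings and cliques, and the bounds are asymptotically exact when $\omega=\chi$.

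The constants in (1) have not been optimized. The construction does not control the conditioning of the solution or its distance from a prior, and its last step is a fixed point argument. It remains open to find the minimal degree for typical data on very irregular graphs, and the AR order when $\omega<\chi$.
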